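\documentclass[a4paper,11pt]{article}
\usepackage{latexsym,amssymb,amsmath}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{example}[definition]{Example}
\newtheorem{corollary}[definition]{Corollary}
\newenvironment{proof}{\trivlist\item[\hskip\labelsep{\it Proof:\/}]\ignorespaces}{\hfill$\Box$\endtrivlist}

\newcommand{\f}{\varphi}
\newcommand{\bo}{{\circ}}
\newcommand{\0}{\overline{0}}
\newcommand{\alg}[1]{\mathbf{#1}}
\newcommand{\MTL}{\ensuremath{\mathrm{MTL}}}
\newcommand{\LL}{\mathrm{L}}
\newcommand{\W}{\mathrm{W}}
\newcommand{\yes}{\mathsf{yes}}
\newcommand{\no}{\mathsf{no}}

\begin{document}

\title{Consistency operators do not preserve\\ the decidability of fuzzy logics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
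We construct a finitely axiomatizable extension $\W$ of the fuzzy logic MTL which is decidable, whose theorems are the tautologies of a class of left-continuous t-norms, and whose degree-preserving companion is paraconsistent. Every expansion of $\W$ by a consistency operator is undecidable, provided that it is closed under substitution and modus ponens, proves the axiom of gentle explosion, declares refutable formulas consistent, and has no new theorems in the old language. This covers all the expansions by consistency operators introduced by Coniglio, Esteva and Godo. Finite consequence in $\W$ is undecidable as well. We also prove that no algorithm recognizes whether an axiom added to MTL yields classical logic, or a logic with a paraconsistent degree-preserving companion.
\end{abstract}

\sloppy

\section{Introduction}

A borderline case of a vague predicate gives some support to a sentence and some support to its negation. One may therefore expect a logic of vagueness to tolerate certain contradictions, and also to be able to say which sentences are free of them.

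In {\em Mathematical Fuzzy Logic} the basic system is \MTL, the logic of left-continuous t-norms \cite{EG,JM}. Its axiomatic extensions $\LL$ are explosive. Each of them, however, has a degree-preserving companion $\LL^{\leq}$ \cite{Bou}, which is paraconsistent unless $\LL$ proves $\neg(\f\wedge\neg\f)$ \cite{Ertola}. The second expectation is the subject of the {\em Logics of Formal Inconsistency} (LFIs) \cite{CCM}. These have a connective $\bo$, read `is consistent', such that $\f$, $\neg\f$ and $\bo\f$ together entail everything.

Coniglio, Esteva and Godo \cite{CEG} gave a uniform way of turning paraconsistent fuzzy logics into LFIs. They defined an expansion $\LL_\bo$ of $\LL$, with several variants, and proved that it is conservative and inherits strong real completeness from $\LL$. Their approach has since been adapted to other residuated lattices \cite{EFFG,FGR}. For LFIs with replacement over a classical base, a number of decidability results have recently been obtained \cite{CM}. All this suggests that consistency can always be internalized at little cost, if not by one operator then by another.

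We show that this is not so. Call a logic {\em decidable} if its set of theorems is recursive. Our main result, proved as Theorems~\ref{t:W} and~\ref{t:main}, is the following.

\begin{quote}\em
There is a finitely axiomatizable, decidable and real complete extension $\W$ of \MTL, with $\W^{\leq}$ paraconsistent, which has the following property. Let an expansion of $\W$ be closed under substitution and modus ponens, prove $\neg(\f\wedge\neg\f\wedge\bo\f)$, and prove $\bo\f$ whenever it proves $\neg\f$. If it has no new theorems in the language of \MTL, then it is undecidable.
\end{quote}

The operator is not assumed to be truth-functional, and the expansion need not be semilinear or recursively axiomatizable. In particular $\W_\bo$ and its variants are undecidable, and so is the expansion of $\W$ by the Monteiro--Baaz connective $\triangle$. Finite consequence in $\W$ is also undecidable. We know of no earlier example of a decidable axiomatic extension of \MTL\ with any of these properties.

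A second result concerns the standing hypothesis of \cite{CEG}, that $\LL^{\leq}$ be paraconsistent. It cannot be checked from a finite axiomatization of $\LL$, even if one is told that $\LL^{\leq}$ is either an LFI or classical logic (Theorem~\ref{t:rec}).

These results have relatives elsewhere. H\'ajek \cite{Haj} found a decidable {\em theory} over {\L}ukasiewicz logic with an undecidable extension by one formula. The substructural logic $\mathrm{FL_e}$, which lacks weakening and prelinearity, has decidable theoremhood and undecidable deducibility (see \cite{LMSS,GS}). In modal logic, adding the universal modality can destroy decidability \cite{Spaan}, and a decidable logic can have an undecidable admissibility problem \cite{Chagrov}. Undecidable recognition problems for calculi go back to Linial and Post \cite{LP}, and their treatment by counter machines is standard \cite{CZ}. Over intuitionistic logic, by contrast, one can decide whether an axiom yields classical logic \cite{Jankov}.

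Here the simulation has to be carried out in commutative integral chains, with finitely many axioms, and it must remain invisible to the theorems. We store a computation in a nilpotent chain and replace each element by an interval of an ordered group. The axioms allow the length of the interval at most to double at each step. A computation may be interrupted, but only where the interval is long. Thus an initial interval of tiny positive length allows a late interruption, while one of length zero allows none. The truth functions of \MTL\ depend continuously on the lengths, so computations in a countermodel can always be interrupted. A consistency operator detects length zero.

The paper is arranged as follows. Sections~\ref{s:p1} and~\ref{s:p2} fix the notions we need. Section~\ref{s:mach} encodes counter machines in chains. In Section~\ref{s:W} we define $\W$ and prove that it is decidable and real complete, and in Section~\ref{s:main} we study its expansions. Section~\ref{s:rec} deals with the recognition problems and Section~\ref{s:pos} gives two positive results. Section~\ref{s:con} has some final remarks.

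\section{Preliminaries I: fuzzy logics and their chains}\label{s:p1}

The primitive connectives of \MTL\ are $\wedge,\&,\to,\0$, and $\neg,\vee,\leftrightarrow$ are defined as usual. By a {\em chain} we mean a non-trivial \MTL-chain. This is a totally ordered commutative monoid with a least element $0$, whose unit $1\neq 0$ is its greatest element, and in which $x\to y=\max\{z: xz\leq y\}$ always exists. We write $xy$ for $x\mathbin{\&}y$, and $\neg x^k$ for $\neg(x^k)$. A {\em filter} $F$ is an upward closed submonoid. The quotient by $F$ identifies $x$ and $y$ when $x\leftrightarrow y\in F$.

Let $\LL$ be an axiomatic extension of \MTL. We use the following standard facts, all recalled in \cite{CEG}.
\begin{itemize}
\item $\Gamma\vdash_\LL\f$ iff every evaluation in an $\LL$-chain that gives $\Gamma$ the value $1$ gives $\f$ the value $1$.
\item $\gamma\vdash_\LL\f$ iff $\vdash_\LL\gamma^k\to\f$ for some $k$ (local deduction theorem).
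\item $\f_1,\dots,\f_n\vdash_{\LL^\leq}\psi$ iff $\vdash_\LL\f_1\wedge\dots\wedge\f_n\to\psi$.
\end{itemize}
So finite consequence in $\LL^\leq$ is decidable iff $\LL$ is decidable. We call $\LL$ {\em real complete} if each non-theorem fails in an $\LL$-chain on $[0,1]$. The product of such a chain is a left-continuous t-norm.

A {\em positive sentence} is the universal closure of a condition built from equations by `and' and `or'. Inequalities $s\leq t$ count as equations. Translate $s=t$ by $s\leftrightarrow t$, `and' by $\wedge$, and `or' by $\vee$. In a chain, the resulting formula takes the value $1$ exactly when the condition holds. Hence finitely many positive sentences define the class of chains of a finitely axiomatizable extension of \MTL.

\begin{definition}
A chain is {\em 4-nilpotent} if $x^4=0$ for all $x<1$.
\end{definition}

In such a chain any product of four elements below $1$ is $0$.

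\begin{lemma}\label{l:nil}
Every 4-nilpotent chain has a coatom. For every quantifier-free condition one can compute a formula which, in 4-nilpotent chains, takes the value $1$ exactly when the condition holds.
\end{lemma}
\begin{proof}
Let $u$ be a non-zero product of as many elements below $1$ as possible (the empty product is allowed). Then $\neg u$ is the coatom. For the second claim, extend the translation above by noting that $x\neq1$ iff $\neg x^4=1$.
\end{proof}

\section{Preliminaries II: consistency operators}\label{s:p2}

A logic is {\em paraconsistent} if $\f,\neg\f\vdash\psi$ fails for some $\f,\psi$. It is an {\em LFI} with respect to a primitive or defined connective $\bo$ if, in addition, $\bo\f,\f,\neg\f\vdash\psi$ always holds, while neither $\bo\f,\f\vdash\psi$ nor $\bo\f,\neg\f\vdash\psi$ always holds.

The logic $\LL_\bo$ of \cite{CEG} is complete with respect to the $\LL$-chains equipped with an operation $\bo$ such that:
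\begin{itemize}
\item[(c1)] $\bo x=0$ whenever $x\wedge\neg x\neq0$;
\item[(c2)] $\bo0=\bo1=1$;
\item[(c3)] $\bo x\leq\bo y$ whenever $\neg x=0$ and $x\leq y$.
\end{itemize}
Every chain has a least such operation, which is $0$ outside $\{0,1\}$. Five extensions are studied in \cite{CEG}. The logics $\LL_\bo^{min}$ and $\LL_\bo^{max}$ correspond to the least and the greatest operation, $\LL_\bo^{c}$ to those with values in $\{0,1\}$, and $\LL_\bo^{dat}$ to those with $\bo x\leq x\vee\neg x$. The logic $\LL_\bo^{\neg\neg}$ corresponds to the chains where $\neg x=0$ implies $x=1$. In the expansion $\LL_\triangle$, where $\triangle1=1$ and $\triangle x=0$ for $x<1$, the least operation is defined by $\triangle(x\vee\neg x)$.

We shall need only a small part of these postulates.

\begin{definition}\label{d:exp}
A {\em consistency expansion} of $\LL$ is a set $\Lambda$ of formulas, in a language extending that of \MTL\ and having a primitive or defined unary connective $\bo$, such that $\Lambda$ contains the theorems of $\LL$, is closed under substitution and modus ponens, and satisfies:
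\begin{itemize}
\item[\rm(A1)] $\neg(\f\wedge\neg\f\wedge\bo\f)\in\Lambda$ for all $\f$;
\item[\rm(N)] if $\neg\f\in\Lambda$, then $\bo\f\in\Lambda$.
\end{itemize}
It is {\em conservative} if all its members in the language of \MTL\ are theorems of $\LL$.
\end{definition}

Axiom (A1) expresses gentle explosion for degree-preserving consequence. Some further condition such as (N) is needed, since $\bo\f=\0$ satisfies (A1).

\begin{example}\label{e:exp}\rm
Take any class of $\LL$-algebras with an operation such that $x\wedge\neg x\wedge\bo x=0$ and $\bo0=1$. Its tautologies form a consistency expansion of $\LL$. This includes all the logics above. It also includes operators of the kind used in \cite{EFFG,FGR}, where $\bo x$ is the greatest element, or the greatest Boolean element, $y$ with $x\wedge\neg x\wedge y=0$.
\end{example}

\section{Counter machines in nilpotent chains}\label{s:mach}

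We fix a deterministic two-counter machine with states $1,\dots,K$ and exactly two halting states, $\yes$ and $\no$. Configurations are triples $(q,m,m')$. An instruction $(q,\xi,\xi';\hat q,e,e')$ leads from $(q,m,m')$ to $(\hat q,m+e,m'+e')$ when $\xi,\xi'$ are the truth values of `$m=0$' and `$m'=0$'. There is exactly one instruction for each $(q,\xi,\xi')$ with $q$ non-halting, and none for halting $q$. We have $|e|+|e'|\leq1$, and an empty counter is never decreased.

Let $U$ and $V$ be the sets of those $n$ for which the computation from $(1,n,0)$ ends in $\no$ and in $\yes$, respectively. By Minsky's theorem \cite{Minsky}, two-counter machines compute every partial recursive function, a number $k$ being coded by $2^k$. Apply this to a $\{0,1\}$-valued function with no total recursive extension. We may thus choose the machine so that {\em no recursive set contains $U$ and is disjoint from $V$}. In particular $U\cup V$ is not recursive.

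\subsection{Positions and orbits}

Let $\alg A$ be a 4-nilpotent chain with coatom $c$. Put
$$k_1=\neg c^2,\qquad k_{i+1}=c\to k_1k_i\quad(i=1,2,3).$$
An element $a$ is a {\em position} if
$$c^3\neq0,\qquad a^2\neq0,\qquad ca^2=0,\qquad a=c\to ca.$$
Positions lie strictly between $0$ and $1$. For $1\leq i\leq4$ define a partial function $f_i$ by
$$f_ia=b\quad\mbox{iff}\quad a,b\mbox{ are positions, } b<a\mbox{ and }cb=k_ia.$$
There is at most one such $b$, since $b=c\to cb=c\to k_ia$. Write $s$ for $f_1$. An equation between partial expressions will always mean that both sides are defined and equal.

\begin{definition}\label{d:run}
Let $a<1$ be an element of $\alg A$.
\begin{enumerate}
\item $a$ {\em represents} $(q,m,m')$ if $f_2a=s^qa$, $f_3a=s^{q+m}a$ and $f_4a=s^{q+m+m'}a$.
\item $a$ is {\em running} if $b=s^Ka$ is defined and there is an instruction $(q,\xi,\xi';\hat q,e,e')$ such that, with $d=K+\hat q-q\geq1$,
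$$f_2a=s^qa,\quad f_2b=s^df_2a,\quad f_3b=s^{d+e}f_3a,\quad f_4b=s^{d+e+e'}f_4a,$$
and $\xi,\xi'$ are the truth values of $f_3a=f_2a$ and $f_4a=f_3a$. We then put $Ta=b$.
\item $a$ is {\em accepting} if $f_2a=s^{\yes}a$.
\item $a$ is {\em blocked} if it is neither running nor accepting.
\end{enumerate}
The {\em orbit} of $a$ is the sequence $a>Ta>T^2a>\cdots$, continued as long as it is defined.
\end{definition}

Since $sa<a$, the defined elements $s^ja$ are distinct. So each $a<1$ has exactly one {\em status}: running, accepting or blocked. The element $0$ is blocked.

\begin{lemma}\label{l:qf}
Being a position, having a given status and representing a given configuration are expressed by quantifier-free conditions, the same in all 4-nilpotent chains. These conditions can be found effectively. On their domains, $T$ and the $f_i$ are given by unary terms.
\end{lemma}
\begin{proof}
If $u=\neg u^3$, then $u<1$ and $u^3\neq0$, so $u=c$. Conversely $c=\neg c^3$ if $c^3\neq0$. Hence $a$ is a position iff $u=\neg a^2$ satisfies $u=\neg u^3$ and $a=u\to ua$. In that case $c$, the $k_i$ and the only candidate $c\to k_ia$ for $f_ia$ are values of terms in $a$. The claims follow by composition.
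\end{proof}

\begin{lemma}\label{l:sound}
Let $a$ represent a configuration $\kappa$. Then $a$ is accepting iff the state of $\kappa$ is $\yes$. If $a$ is running, then $\kappa$ is not halting and $Ta$ represents its successor. Consequently, if $n\in U$ and $a$ represents $(1,n,0)$, the orbit of $a$ ends in a blocked element.
\end{lemma}
\begin{proof}
Let $\kappa=(q,m,m')$. The defined elements $s^ja$ are distinct. This gives the first claim, and shows that an instruction witnessing that $a$ is running must be the one that applies to $\kappa$. For $b=Ta$ we get
$$f_2b=s^{K+\hat q}a=s^{\hat q}b,\qquad f_3b=s^{K+\hat q+m+e}a=s^{\hat q+m+e}b,$$
and likewise for $f_4b$. If $n\in U$, the orbit therefore follows an initial part of a finite computation in which $\yes$ does not occur.
\end{proof}

\subsection{The chain of a computation}

The next chains have no proper subalgebra other than $\{0,1\}$. They are in the spirit of the constructions of almost minimal varieties by Katoh, Kowalski and Ueda \cite{KKU}.

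Fix $n$. Let $(q_t,m_t,m'_t)$, $t\geq0$, be the computation from $(1,n,0)$, with the last configuration repeated forever if there is one. Put $j_t=4+Kt$. For $j\in\mathbb N$ let $t$ be least with $j\leq j_t$, and set
$$g_0(j)=j,\qquad g_1(j)=j+1,\qquad g_2(j)=j_t+q_t,$$
$$g_3(j)=g_2(j)+m_t,\qquad g_4(j)=g_3(j)+m'_t.$$
Then $g_0\leq\dots\leq g_4$. Each $g_i$ is non-decreasing, because $j_t+q_t$ grows by at least $1$ at each step while the counters change by at most $1$ in total. Hence
$$\mu(i,j)=g_{\min(i,j,4)}(\max(i,j))$$
is symmetric and non-decreasing in each argument. Moreover $\mu(0,j)=j$, $\mu(1,j)=j+1$, and $\mu(i,j)=0$ only for $i=j=0$.

Let $\alg C_n$ be the ordered set
$$1>\pi_0>\pi_1>\cdots>\omega_0>\omega_1>\cdots>\zeta>0$$
with unit $1$ and the commutative product given by
$$\pi_i\pi_j=\omega_{\mu(i,j)},\qquad\pi_0\omega_0=\zeta,$$
all other products of elements below $1$ being $0$.

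\begin{lemma}\label{l:C}
$\alg C_n$ is a 4-nilpotent chain with $c=\pi_0$ and $k_i=\pi_i$. Its positions are the $\pi_j$ with $j\geq1$, and $f_i\pi_j=\pi_{g_i(j)}$ for $j\geq4$. The element $\pi_{j_t}$ represents $(q_t,m_t,m'_t)$. If $q_t$ is not halting, this element is running and $T\pi_{j_t}=\pi_{j_{t+1}}$.
\end{lemma}
\begin{proof}
A product of three elements below $1$, however bracketed, is $\zeta$ if all three are $\pi_0$ and is $0$ otherwise. This gives associativity and 4-nilpotency. Monotonicity follows from that of $\mu$. Residua exist because every non-empty subset has a maximum.

We have $c^2=\omega_0$, $c^3=\zeta$, $\neg\omega_0=\pi_1$ and $c\to\omega_j=\pi_j$. Hence $k_i=\pi_i$. The only elements with $a^2\neq0=ca^2$ are the $\pi_j$ with $j\geq1$, and they satisfy $c\to c\pi_j=\pi_j$. For $j\geq4$ we have $k_i\pi_j=c\pi_{g_i(j)}$ and $g_i(j)>j$, which gives the values of $f_i$. In particular $s\pi_j=\pi_{j+1}$. The last two claims are now immediate from the definition of $g_2,g_3,g_4$.
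\end{proof}

\subsection{Finite approximations}

The following refines the usual argument for the finite embeddability property (cf.\ \cite{BvA,HNP}). It says that passing to a finite chain can interrupt an orbit but cannot divert it.

\begin{lemma}\label{l:fin}
Let $X$ be a finite subset of a 4-nilpotent chain $\alg A$. There is a finite 4-nilpotent chain $\alg A'$, which is an ordered submonoid of $\alg A$ containing $X\cup\{0\}$, such that:
\begin{enumerate}
\item if $a,b,a\to b\in A'$, then $a\to b$ is also the residuum in $\alg A'$;
\item an element accepting in $\alg A'$ is accepting in $\alg A$, and an element running in $\alg A'$ is running in $\alg A$, with the same value of $T$;
\item the elements of $X\setminus\{1\}$ have the same status in both chains.
\end{enumerate}
\end{lemma}
\begin{proof}
Add to $X$ the elements $0,c,k_1,\dots,k_4$. For each running or accepting member of $X$, add also the finitely many positions met in verifying its status, including all intermediate iterates of $s$. Close the result under the idempotent map $a\mapsto c\to ca$. This gives a finite set $Y$.

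The submonoid $A'$ generated by $Y$ is finite by nilpotency. So it is residuated, and (1) is clear. By (1), $c$ and the $k_i$ are the same in both chains. If $a\in A'$, $a<1$ and $a^2\neq0$, then $a$ is not a product of two elements below $1$. So $a\in Y$, and $c\to ca$ is the same in both chains. Thus the positions of $\alg A'$ are the positions of $\alg A$ that lie in $A'$, and the graph of each $f_i$ in $\alg A'$ is the restriction to $A'\times A'$ of its graph in $\alg A$. This gives (2) and, by the choice of $Y$, also (3).
\end{proof}

\section{A decidable paraconsistent fuzzy logic}\label{s:W}

\subsection{Inflations}

We now replace the elements of a chain by intervals. This is a simple kind of coextension of a totally ordered monoid; coextensions were developed as a tool for t-norms by Vetterlein \cite{Vet}.

\begin{definition}\label{d:infl}
Let $\alg A$ be a 4-nilpotent chain and $G$ a totally ordered abelian group, possibly trivial. Put $I_1=(-\infty,0]$. For $a<1$ choose a non-empty interval $I_a$ of $G$ of the form $[u,v]$, $(-\infty,v]$, $[u,\infty)$ or $G$. Assume that $I_{ab}$ has a minimum for $a,b<1$, and that $I_{a\to b}$ has a maximum for $b<a<1$. Write $\langle x\rangle_a$ for the point of $I_a$ nearest to $x$.

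The corresponding {\em inflation} of $\alg A$ is the set $\{(a,x):a\in A,\ x\in I_a\}$, ordered lexicographically, with the commutative product
$$(1,g)(a,x)=(a,\langle x+g\rangle_a),\qquad (a,x)(b,y)=(ab,\min I_{ab})\quad\mbox{for }a,b<1.$$
For $a<1$, the {\em length} $\ell(a)$ is $\max I_a-\min I_a$ if both exist, and $\infty$ otherwise.
\end{definition}

We call $a$ the {\em class} of $(a,x)$, and write $F$ for the set of elements of class $1$. For $r=(1,g)\in F$ put $|r|=-g$.

\begin{lemma}\label{l:infl}
Every inflation is a chain, and taking classes is a homomorphism onto $\alg A$. For $(a,x)>(b,y)$,
$$(a,x)\to(b,y)=\left\{\begin{array}{ll}
(1,y-x)&\mbox{if }a=b,\\
(b,\langle y-x\rangle_b)&\mbox{if }b<a=1,\\
(a\to b,\max I_{a\to b})&\mbox{if }b<a<1.
\end{array}\right.$$
In particular, for $r\in F$ we have $\neg r\neq0$ iff $|r|>0$ and $\ell(0)>0$.
\end{lemma}
\begin{proof}
Monotonicity is immediate. A triple product with at least two factors outside $F$ is the least element of the appropriate class, however it is bracketed. The other cases of associativity follow from $\langle\langle x+g\rangle_a+g'\rangle_a=\langle x+g+g'\rangle_a$ for $g,g'\leq0$. The least element is $(0,\min I_0)$.

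The first two cases of the residuum hold because, for $x,y\in I_b$ and $g\leq 0$, we have $\langle x+g\rangle_b\leq y$ iff $x+g\leq y$. In the third case $(a,x)(a',x')\leq(b,y)$ iff $aa'\leq b$. The remaining claims follow from these formulas.
\end{proof}

Put $\rho(x)=\neg x^4\to x^4$. In an inflation $x^4=0$ iff $x\notin F$, and $\rho$ is $1$ on $F$ and $0$ elsewhere. Composing $\rho$ with the formulas of Lemma~\ref{l:nil}, we obtain for each quantifier-free condition on $\alg A$ a {\em crisp formula}. It takes the value $1$ if the classes of its arguments satisfy the condition, and $0$ otherwise.

\begin{proposition}\label{p:ax}
Up to isomorphism, the inflations are the chains that satisfy a certain finite set of positive sentences.
\end{proposition}
\begin{proof}
The first sentence is
\begin{itemize}
\item[(I1)] $x^4=0$ or $\rho(x^2)=1$.
\end{itemize}
In a chain $\alg B$ satisfying (I1), put $F=\{x:x^4\neq0\}$. If $x\in F$, then $\rho(x^2)=1$, so $x^8\neq0$. Hence $F$ is a proper filter, and $\rho$ is $1$ on $F$ and $0$ elsewhere. Both `$x\in F$' and `$x\notin F$' are thus equations, and the following can be written as positive sentences:
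\begin{itemize}
\item[(I2)] if $x,y\notin F$ and $r\in F$, then $rxy=xy$;
\item[(I3)] if $x\to y\in F$, then $x(x\to y)=x\wedge y$;
\item[(I4)] if $r,r'\in F$, then $r\to rr'=r'$.
\end{itemize}
Inflations satisfy (I1)--(I4) by Lemma~\ref{l:infl}.

Conversely, let $\alg B$ satisfy them. Then $\alg A=\alg B/F$ is 4-nilpotent. By (I4) the monoid $F$ is cancellative, and by (I3) it is the negative cone of its totally ordered group of fractions $G$. Write $G$ additively and let $|r|$ be the absolute value of $r\in F$, so that $|r\to r'|=\max(0,|r'|-|r|)$.

Let $x\geq y\geq z$ lie in one class. By (I3), $y\to z=(x\to y)\to(x\to z)$, whence $|x\to z|=|x\to y|+|y\to z|$. So each class $a$ has an order embedding $h$ into $G$ with
$$|x\to y|=h(x)-h(y)\qquad(x\geq y).$$
On $F$ take $h(r)=-|r|$. Let $I_a$ be the image of $h$.

Let $r\in F$. Since $r\leq x\to rx$, we have $h(rx)\geq h(x)-|r|$. If the class of $x$ contains some $z<rx$, then
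$$0<h(rx)-h(z)=|r\to(x\to z)|=h(x)-h(z)-|r|.$$
Thus $h(rx)=h(x)-|r|$, except possibly when $rx$ is least in its class. It follows that $I_a$ is convex, that it is downward closed unless it has a minimum, and that $h(rx)=\langle h(x)-|r|\rangle_a$. Dually, if the class contains some $z>r\to x$, then
$$0<h(z)-h(r\to x)=|r\to(z\to x)|=h(z)-h(x)-|r|,$$
so $h(r\to x)=h(x)+|r|$. Hence $I_a$ is upward closed unless it has a maximum. It therefore has one of the four permitted forms.

Finally let $x,y\notin F$. If $z\leq xy$ is in the class of $xy$, then (I2) gives $xy=(xy\to z)xy\leq z$. So $xy$ is least in its class. If moreover the class of $y$ is below that of $x$, then $x\to y\notin F$, and every $z$ in the class of $x\to y$ satisfies $xz=x(x\to y)\leq y$. So $x\to y$ is greatest in its class. Hence $\alg B$ is isomorphic to an inflation of $\alg A$.
\end{proof}

\subsection{The logic $\W$}

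\begin{definition}
An inflation is {\em admissible} if, with $2\infty=\infty$:
\begin{itemize}
\item[\rm(W1)] $\ell(a)\leq\ell(Ta)\leq2\ell(a)$ for every running $a$;
\item[\rm(W2)] $\ell(a)=0$ for every accepting $a$;
\item[\rm(W3)] $\ell(a)\geq\ell(0)$ for every blocked $a$.
\end{itemize}
\end{definition}

Lengths are measured by the term $\lambda(r,x)=(r\to x)\to r(r\to x)$.

\begin{lemma}\label{l:lambda}
In an inflation, if $r\in F$ and $x$ has class $a<1$, then $\lambda(r,x)\in F$ and $|\lambda(r,x)|=\min(|r|,\ell(a))$.
\end{lemma}
\begin{proof}
Let $x=(a,y)$. If $y+|r|\in I_a$, then $|r|\leq\ell(a)$, $r\to x=(a,y+|r|)$ and $r(r\to x)=x$. Otherwise $r\to x$ is the maximum of the class, and multiplication by $r$ lowers it by $\min(|r|,\ell(a))$.
\end{proof}

\begin{proposition}\label{p:W}
There is a finitely axiomatizable extension $\W$ of \MTL\ whose chains are, up to isomorphism, the admissible inflations.
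\end{proposition}
\begin{proof}
For $k\in\{1,2\}$, we have $\ell(b)\leq k\ell(a)$ iff $\min(g,\ell(b))\leq k\min(g,\ell(a))$ for all $g\geq0$ in $G$. One implication is clear. If $\ell(b)>k\ell(a)$, any $g$ with $k\ell(a)<g\leq\ell(b)$ is a counterexample.

Let $\mathsf T$ be a term for $T$. By Lemma~\ref{l:lambda}, admissibility says that for all $r\in F$ and $x\notin F$,
$$\lambda(r,x)^2\leq\lambda(r,\mathsf Tx)\leq\lambda(r,x),\qquad\lambda(r,x)=1,\qquad\mbox{or}\qquad\lambda(r,x)\leq\lambda(r,0),$$
according as the class of $x$ is running, accepting or blocked. All hypotheses here are expressed by crisp formulas, by Lemma~\ref{l:qf}. So these are three positive sentences, which we add to (I1)--(I4).
\end{proof}

\subsection{Real completeness and decidability}

Call an inflation {\em rational} if $\alg A$ is finite, $G=\mathbb Q$ and all lengths are finite. The next proposition is the heart of the construction.

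\begin{proposition}\label{p:rat}
Every non-theorem of $\W$ fails in a rational admissible inflation with $\ell(0)>0$.
\end{proposition}
\begin{proof}
Let $\f$, written in the primitive connectives, fail in an admissible inflation of $\alg A$ over $G$. Let $(a_\psi,x_\psi)$ be the value of the subformula $\psi$. Let $S_0$ consist of $0$ and the classes $a_\psi<1$, and let $O$ be the union of the orbits of the elements of $S_0$.

{\em Step 1: a finite part of $O$.} Two orbits that meet coincide from that point on. So on each infinite orbit starting in $S_0$ we can choose a {\em cut point}, in such a way that orbits which meet have the same cut point. Let $S_1$ consist of the finite orbits starting in $S_0$, together with the infinite ones up to and including their cut points. Then $S_1$ is finite and contains $S_0$. Since orbits are strictly decreasing, $O\setminus S_1$ is the disjoint union of the sets $\{T^ib:i\geq1\}$, for $b$ a cut point.

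{\em Step 2: passing to rational numbers.} Shrink all unbounded intervals $I_a$, $a\in S_1$, to closed intervals of one common length, at least as large as every finite $\ell(a)$ with $a\in S_1$. Do this keeping any existing endpoint and all the relevant coordinates $x_\psi$. Write $[u_a,v_a]$ for the interval now attached to $a\in S_1$. The instances of (W1)--(W3) that involve only elements of $S_1$ still hold; note that in (W1) the two lengths were both finite or both infinite.

Once the classes $a_\psi$ are fixed, the coordinate of a subformula that is not a variable is obtained from the coordinates $x,y$ of its immediate subformulas by a fixed one of the expressions
$$0,\quad x,\quad y,\quad u_a,\quad v_a,\quad\min(x,y),\quad x+y,$$
$$\max(x+y,u_a),\quad\min(0,y-x),\quad\min(y-x,v_a),$$
where $a\in S_0$ is its own class. This follows from Definition~\ref{d:infl} and Lemma~\ref{l:infl}, and is unaffected by the shrinking. Thus $x_\f=\Phi$, where $\Phi$ is built by $+,-,\min,\max$ from the endpoints $u_a,v_a$ $(a\in S_0)$ and the coordinates $x_p$ of the variables.

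Regard $u_a,v_a$ $(a\in S_1)$ and the $x_p$ as unknowns, subject to the following conditions:
\begin{itemize}
\item $u_a\leq v_a$, and $x_p$ lies in the interval attached to $a_p$;
\item the lengths $v_a-u_a$ satisfy the instances of (W1)--(W3) within $S_1$;
\item $\Phi<0$, in case $a_\f=1$.
\end{itemize}
This finite system is solvable in $G$. Since $G$ embeds in a non-trivial divisible ordered abelian group, and all such groups are elementarily equivalent, it is solvable in $\mathbb Q$. Fix a rational solution. By continuity there is a rational $\varepsilon>0$ such that the first and third conditions survive when each $v_a$ is increased by at most $\varepsilon$.

{\em Step 3: rational lengths on all of $\alg A$.} Put $w(a)=v_a-u_a$ for $a\in S_1$, and $w(T^ib)=w(b)$ for each cut point $b$. If $a<1$ is outside $O$, let $w(a)$ be the value of $w$ at the first point where the orbit of $a$ meets $O$, or $0$ if there is no such point. Then $w$ satisfies (W1) and (W2) throughout $\alg A$, and (W3) on $S_1$.

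{\em Step 4: interrupting the orbits.} Put $w_0=\max(w(0),\varepsilon)$ and choose $N$ with $2^{-N}w_0\leq\varepsilon$. Let $X$ be the set of all defined $T^ia$ with $a\in S_0$ and $0\leq i\leq N$, and take $\alg A'$ from Lemma~\ref{l:fin}. All orbits in $\alg A'$ are finite. For $a<1$ in $A'$, let $\tau(a)$ be the number of steps of its orbit in $\alg A'$ if this orbit ends in a blocked element, and $\infty$ otherwise. With $2^{-\infty}=0$, define
$$\ell'(a)=\max\bigl(w(a),\,2^{-\tau(a)}w_0\bigr).$$
Then $\ell'(0)=w_0>0$. By Lemma~\ref{l:fin}(2), $w$ satisfies (W1) and (W2) in $\alg A'$. So does $2^{-\tau}w_0$, and hence so does their maximum. Condition (W3) holds for $\ell'$ because $\tau=0$ on blocked elements.

We claim that $\ell'(a)\leq w(a)+\varepsilon$ for $a\in S_0$. This is clear if $\tau(a)>N$. If $\tau(a)=t\leq N$, then $T^ta\in X$ is blocked in $\alg A'$, and hence in $\alg A$. So the orbit of $a$ in $\alg A$ is finite and lies in $S_1$, and
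$$w(0)\leq w(T^ta)\leq2^tw(a).$$
Therefore $2^{-t}w_0\leq\max(w(a),\varepsilon)$, which proves the claim.

Inflate $\alg A'$ over $\mathbb Q$, using $[u_a,u_a+\ell'(a)]$ for $a\in S_0$ and $[0,\ell'(a)]$ for the other $a<1$. This inflation is rational and admissible. Evaluate each variable $p$ at $(a_p,x_p)$, with $x_p$ from the rational solution. By Lemma~\ref{l:fin}(1) each subformula $\psi$ still has class $a_\psi$, so the coordinate of $\f$ is still computed by $\Phi$. Either $a_\f<1$, or $\Phi<0$ by the claim. In both cases $\f$ fails.
\end{proof}

\begin{theorem}\label{t:W}
$\W$ is finitely axiomatizable, decidable and real complete, and $\W^\leq$ is paraconsistent.
\end{theorem}
\begin{proof}
By Proposition~\ref{p:W}, $\W$ is finitely axiomatizable, so its theorems are recursively enumerable. A rational inflation is given by finite data, its admissibility can be checked, and its operations are computable. So the non-theorems are recursively enumerable by Proposition~\ref{p:rat}, and $\W$ is decidable.

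For real completeness it suffices to embed a rational admissible inflation of $\alg A$ into a real $\W$-chain. Insert a new element $a^-$ immediately below each $a\in A\setminus\{0,1\}$. Put $\overline{a^-}=\overline a=a$, keep $1$ as unit, and define $xy=\overline x\,\overline y$ for $x,y<1$. This product is associative. It is monotone because nilpotency gives $ab<a$ in $\alg A$ whenever $a>0$ and $b<1$. We obtain a finite 4-nilpotent chain $\alg A^*$. All products of elements below $1$ lie in $A$. So do all residua $x\to y$ with $y<x<1$, since $xz=x\overline z$ for $z<1$. Hence $\alg A$ is a subalgebra of $\alg A^*$.

By Lemma~\ref{l:qf}, the old elements keep their status and their value of $T$. A new element is not a position, since $c\to ca^-\geq a$, so it is blocked. Inflate $\alg A^*$ over $\mathbb R$, keeping the old endpoints and putting $I_{a^-}=\mathbb R$. The result is admissible and contains the given inflation. Its order consists of finitely many compact intervals alternating with copies of $\mathbb R$, beginning and ending with a compact one, followed by $(-\infty,0]$. It is therefore isomorphic to $[0,1]$.

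Finally, every 4-nilpotent chain is an admissible inflation over the trivial group. So the three-element {\L}ukasiewicz chain is a $\W$-chain, and $p,\neg p\nvdash_{\W^\leq}\0$.
\end{proof}

\section{Expansions of $\W$ with consistency operators}\label{s:main}

Let $\iota_n(p)$ be the crisp formula saying that the class of $p$ represents $(1,n,0)$. In the variables $p,r$, define
$$\beta=\neg\lambda(r,p),\qquad\sigma_n=\iota_n(p)\wedge\rho(r)\wedge\neg r.$$
The formula $\sigma_n$ is computable from $n$.

\begin{lemma}\label{l:key}
\begin{enumerate}
\item If $n\in U$, then $\neg\beta\vdash_\W\neg\sigma_n$.
\item If $n\in V$, there is a formula $\delta(p,r)$ such that $\vdash_\W\neg(\beta\wedge\delta)$ and $\nvdash_\W\neg(\sigma_n\wedge\delta)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) Suppose $\sigma_n\neq0$ under an evaluation in an admissible inflation. Then the class $a$ of $p$ represents $(1,n,0)$, and $r\in F$. By Lemma~\ref{l:infl}, $|r|>0$ and $\ell(0)>0$. By Lemma~\ref{l:sound} some $T^ta$ is blocked, so
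$$0<\ell(0)\leq\ell(T^ta)\leq2^t\ell(a).$$
Hence $|\lambda(r,p)|>0$ by Lemma~\ref{l:lambda}, and $\beta\neq0$ by Lemma~\ref{l:infl}.

(2) Let the computation reach $\yes$ after $t$ steps. Let $\delta$ be the conjunction of $\rho(r)$ with the crisp formula saying, of the class $a$ of $p$, that $T^ta$ is defined and accepting. If $\delta\neq0$, then $r\in F$ and $\ell(a)\leq\ell(T^ta)=0$. So $\lambda(r,p)=1$ and $\beta=0$. This proves $\vdash_\W\neg(\beta\wedge\delta)$.

Now inflate $\alg C_n$ over $\mathbb Q$. For $a<1$ take $I_a=[0,1]$ if the orbit of $a$ ends in a blocked element, and $I_a=\{0\}$ otherwise. This inflation is admissible and has $\ell(0)=1$. Evaluate $p$ at $(\pi_4,0)$ and $r$ at $(1,-1)$. By Lemma~\ref{l:C}, $\iota_n=\delta=1$, so $\sigma_n\wedge\delta=\neg r\neq0$.
\end{proof}

\begin{theorem}[Main theorem]\label{t:main}
Every conservative consistency expansion of $\W$ is undecidable.
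\end{theorem}
\begin{proof}
Let $\Lambda$ be such an expansion. It is closed under all substitution instances of rules derivable in $\W$. Take a new variable $z$, put $\beta'=\beta\wedge z$, and let
$$\theta_n=\neg(\sigma_n\wedge z\wedge\neg\beta'\wedge\bo\beta').$$

Let $n\in U$. For a new variable $u$,
$$\neg(\beta'\wedge\neg\beta'\wedge u)\ \vdash_\W\ \neg(\sigma_n\wedge z\wedge\neg\beta'\wedge u).$$
Indeed, suppose that in a $\W$-chain the premise has value $1$ and $z,\neg\beta',u$ are non-zero. Then $\beta'=0$, so $\beta=0$, and $\sigma_n=0$ by Lemma~\ref{l:key}(1). Substituting $\bo\beta'$ for $u$ and using (A1), we get $\theta_n\in\Lambda$.

Let $n\in V$, and take $\delta$ from Lemma~\ref{l:key}(2). Then $\neg(\beta\wedge\delta)\in\Lambda$, so $\bo(\beta\wedge\delta)\in\Lambda$ by (N). If $\theta_n$ were in $\Lambda$, substituting $\delta$ for $z$ and deleting these two conjuncts would give $\neg(\sigma_n\wedge\delta)\in\Lambda$. This contradicts conservativity.

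Thus $\{n:\theta_n\in\Lambda\}$ contains $U$ and is disjoint from $V$. It is therefore not recursive.
\end{proof}

The formula $\theta_n$ says that four premises entail $\0$ in the degree-preserving sense. So in the corresponding LFIs one cannot even decide whether a finite theory is trivial.

\begin{corollary}
The logics $\W_\bo$, $\W_\bo^{min}$, $\W_\bo^{max}$, $\W_\bo^{c}$, $\W_\bo^{dat}$, $\W_\bo^{\neg\neg}$ and $\W_\triangle$, and their degree-preserving companions, are undecidable. In the language of \MTL\ they all have the same decidable set of theorems, namely that of $\W$.
\end{corollary}
\begin{proof}
By Example~\ref{e:exp}, only conservativity needs proof. In the countermodels of Proposition~\ref{p:rat} we have $\neg x\neq0$ for all $x<1$. This holds by Lemma~\ref{l:infl} for $x\in F$, and because $x^4=0$ for $x\notin F$. So these chains carry exactly one operation satisfying (c1)--(c3), and with it they are models of the first six logics. They can also be expanded by $\triangle$.
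\end{proof}

The same argument applies to the other operators of Example~\ref{e:exp}, which coincide with this operation on these chains.

\begin{corollary}\label{c:cons}
The set of formulas $\f(p,r)$ with $\neg\beta\vdash_\W\f$ is not recursive. Hence finite consequence in $\W$ is undecidable, and the exponent in its local deduction theorem has no computable bound.
\end{corollary}
\begin{proof}
This set contains $\neg\sigma_n$ for $n\in U$. For $n\in V$, Lemma~\ref{l:key}(2) gives an evaluation in a chain with $\sigma_n\wedge\delta\neq0$, and hence with $\beta=0$. So $\neg\beta\nvdash_\W\neg\sigma_n$. A computable bound on the exponent would reduce finite consequence to theoremhood.
\end{proof}

In algebraic terms, $\W$-algebras form a finitely based variety of \MTL-algebras with a decidable equational theory and an undecidable word problem.

\section{Recognizing classical logic and paraconsistency}\label{s:rec}

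The chains $\alg C_n$ also show that the boundary between classical logic and the fuzzy LFIs is not effective.

\begin{theorem}\label{t:rec}
One can compute from $n$ a formula $\alpha_n$ in one variable such that:
\begin{enumerate}
\item if $n\in U\cup V$, then $\MTL+\alpha_n$ is classical logic;
\item otherwise $(\MTL+\alpha_n)^\leq$ is an LFI, with $\bo p=(p\vee\neg p)^4$.
\end{enumerate}
Hence it is undecidable, given $\alpha$, whether $\MTL+\alpha$ is classical logic, whether its degree-preserving companion is paraconsistent, and whether this companion is an LFI.
\end{theorem}
\begin{proof}
Let $0<x<1$ in $\alg C_n$. Then $y=x\vee\neg x$ is one of the $\pi_j$, and $y\vee\neg y^2=\pi_0$. Substituting this term for $c$ in the definition of $k_4$ gives a term $o(x)$ whose value in $\alg C_n$ is $\pi_4$ whenever $0<x<1$.

Call a position $a$ {\em marked} if $a\leq k_4$ and the elements $f_2a$ and $f_2sa$ are defined and different. This is a quantifier-free condition. By Lemma~\ref{l:C}, the marked elements of $\alg C_n$ are exactly the $\pi_{j_t}$. Using Lemmas~\ref{l:nil} and~\ref{l:qf}, let $\alpha_n(x)$ be the conjunction of $x\vee\neg x^4$ with formulas expressing:
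\begin{itemize}
\item[(a)] if $0<x<1$, then $o(x)$ is marked and represents $(1,n,0)$;
\item[(b)] if $x$ is marked, then $x$ is running and $Tx$ is marked.
\end{itemize}

The two-element chain validates $\alpha_n$. Any larger chain that validates it is 4-nilpotent, and has an element that represents $(1,n,0)$ and has an infinite orbit. By Lemma~\ref{l:sound} this is impossible if the machine halts, which proves (1).

If the machine does not halt, $\alg C_n$ validates $\alpha_n$. Since $\zeta\wedge\neg\zeta\neq0$, the companion is paraconsistent. On 4-nilpotent chains $(x\vee\neg x)^4$ is $1$ on $\{0,1\}$ and $0$ elsewhere, so the companion is an LFI.
\end{proof}

\begin{corollary}
Let $\LL$ be a consistent, finitely axiomatizable axiomatic extension of\/ $\mathrm{BL}$, $\mathrm{IMTL}$ or $\mathrm{SMTL}$, for instance {\L}ukasiewicz, G\"odel or product logic. It is undecidable whether a given formula axiomatizes $\LL$ over \MTL.
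\end{corollary}
\begin{proof}
Write $\LL=\MTL+\psi$, where $\psi$ has no variable in common with $\alpha_n$. A chain validates $\alpha_n\vee\psi$ iff it validates $\alpha_n$ or $\psi$. The two-element chain is an $\LL$-chain. The chain $\alg C_n$ is not, since $\pi_1(\pi_1\to\pi_2)=\omega_1$, $\neg\neg\pi_2=\pi_1$ and $\zeta\wedge\neg\zeta\neq0$ refute divisibility, involution and pseudo-complementation. So $\MTL+(\alpha_n\vee\psi)=\LL$ iff $n\in U\cup V$.
\end{proof}

\section{About what remains decidable}\label{s:pos}

We first identify exactly what the operator of \cite{CEG} adds to the decision problem.

\begin{proposition}\label{p:crit}
Let $\LL$ be an axiomatic extension of \MTL. Then $\LL_\bo$ is decidable iff the relation $\neg\gamma\vdash_\LL\f$ between formulas $\gamma,\f$ is decidable.
\end{proposition}
\begin{proof}
In an $\LL_\bo$-chain, $\neg x\wedge\bo x$ is $1$ for $x=0$ and $0$ otherwise. So $\neg\gamma\vdash_\LL\f$ iff $\vdash_{\LL_\bo}(\neg\gamma\wedge\bo\gamma)\to\f$, which gives one direction.

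Conversely, let $\bo\psi_1,\dots,\bo\psi_m$ be the subformulas of $\chi$ that begin with $\bo$. In $\chi$ and in each $\psi_i$, replace their maximal occurrences by new variables $u_1,\dots,u_m$. The original formula fails in an $\LL_\bo$-chain iff some evaluation in an $\LL$-chain satisfies $\chi<1$ and, for all $i,j$:
\begin{itemize}
\item if $\psi_i\wedge\neg\psi_i\neq0$, then $u_i=0$;
\item if $\psi_i\in\{0,1\}$, then $u_i=1$;
\item if $\neg\psi_i=0$ and $\psi_i\leq\psi_j$, then $u_i\leq u_j$.
\end{itemize}
Indeed, given such an evaluation, we get an operation with $\bo\psi_i=u_i$ from (c1), (c2) and the clause
$$\bo x=\max(\{0\}\cup\{u_i:\neg\psi_i=0,\ \psi_i\leq x\})\qquad(x<1,\ \neg x=0).$$

Go through the finitely many possible order types of $0,u_1,\dots,u_m,1$. In each case impose the equalities by substitution and keep the strict inequalities. Each implication above is then either automatically true or equivalent to the negation of its antecedent. What remains is a finite disjunction of systems of equations $t_k=0$ and strict inequalities $s_l<s'_l$. Such a system is solvable in an $\LL$-chain iff $\neg\bigvee_kt_k\nvdash_\LL\bigvee_l(s'_l\to s_l)$.
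\end{proof}

For example, $\MTL_\bo$ is decidable, because \MTL-algebras have the finite embeddability property \cite{CMM}. The next result shows that the conclusion in Corollary~\ref{c:cons} could not have been $\0$, whatever the logic and the premises.

\begin{proposition}
If $\LL$ is a decidable axiomatic extension of \MTL, then it is decidable whether $\gamma\vdash_\LL\0$.
\end{proposition}
\begin{proof}
Put $D(x,y)=(x\wedge y)\to x(x\to y)$. In a chain, every nilpotent element $e$ satisfies $e\leq D(x,y)$. This is trivial if $x\leq y$. Otherwise choose $k\geq0$ with $e^{k+1}x\leq y<e^kx$; then $ey\leq e^{k+1}x\leq x(x\to y)$.

Take variables $u,v$ not in $\gamma$, and test whether $\vdash_\LL\gamma\to D(u,v)$. If not, $\gamma$ takes a non-nilpotent value in some $\LL$-chain, so $\gamma\nvdash_\LL\0$ by the local deduction theorem.

If so, every $\LL$-chain in which $\gamma$ takes the value $1$ is a BL-chain. Its quotient by the maximal proper filter is a simple BL-chain, hence an MV-chain \cite{AM}. So $\gamma\nvdash_\LL\0$ iff $\gamma$ is satisfiable in a simple MV-chain that validates $\LL$. By Komori's classification \cite{Kom}, these chains are, up to isomorphism, either all the subalgebras of the standard MV-chain or finitely many finite chains. In both cases satisfiability is decidable (see \cite{Mun} for the first).
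\end{proof}

\section{Concluding remarks}\label{s:con}

In a decidable axiomatic extension of \MTL\ one can always tell from outside whether a formula has a model. The logic $\W$ shows that expressing consistency inside the logic, in the sense of the LFIs and under the conditions of Definition~\ref{d:exp}, may force a choice between conservativity and decidability.

The logic $\W$ was built for this purpose, and we have proved no complexity bound for it. By Proposition~\ref{p:crit}, no logic with decidable finite consequence can play its role. We do not know whether there is an example that is coNP-complete, or has an involutive negation, or is the logic of a single left-continuous t-norm.

\begin{thebibliography}{99}\small

\bibitem{AM} P. Aglian\`o and F. Montagna. Varieties of BL-algebras I: general properties. {\em J. Pure Appl. Algebra} 181 (2003), 105--129.

\bibitem{BvA} W. J. Blok and C. J. van Alten. The finite embeddability property for residuated lattices, pocrims and BCK-algebras. {\em Algebra Universalis} 48 (2002), 253--271.

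\bibitem{Bou} F. Bou, F. Esteva, J. M. Font, A. Gil, L. Godo, A. Torrens and V. Verd\'u. Logics preserving degrees of truth from varieties of residuated lattices. {\em J. Logic Comput.} 19 (2009), 1031--1069.

\bibitem{CCM} W. Carnielli, M. E. Coniglio and J. Marcos. Logics of formal inconsistency. In {\em Handbook of Philosophical Logic}, 2nd ed., vol.~14, Springer, 2007, 1--93.

\bibitem{Chagrov} A. V. Chagrov. A decidable modal logic with undecidable admissibility problem. {\em Algebra and Logic} 31 (1992).

\bibitem{CZ} A. Chagrov and M. Zakharyaschev. {\em Modal Logic}. Oxford University Press, 1997.

\bibitem{CMM} A. Ciabattoni, G. Metcalfe and F. Montagna. Algebraic and proof-theoretic characterizations of truth stressers for MTL and its extensions. {\em Fuzzy Sets and Systems} 161 (2010), 369--389.

\bibitem{CEG} M. E. Coniglio, F. Esteva and L. Godo. Logics of formal inconsistency arising from systems of fuzzy logic. {\em Logic J. IGPL} 22 (2014), 880--904. arXiv:1307.3667.

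\bibitem{CM} M. E. Coniglio and H. F. Mallea. Self-extensional logics of formal inconsistency: decidability and limits for paraconsistency. arXiv:2608.28443, 2026.

\bibitem{Ertola} R. Ertola, F. Esteva, T. Flaminio, L. Godo and C. Noguera. Paraconsistency properties in degree-preserving fuzzy logics. {\em Soft Computing} 19 (2015), 531--546.

\bibitem{EFFG} F. Esteva, A. Figallo-Orellano, T. Flaminio and L. Godo. Logics of formal inconsistency based on distributive involutive residuated lattices. {\em J. Logic Comput.} 31 (2021), 1226--1265.

\bibitem{EG} F. Esteva and L. Godo. Monoidal t-norm based logic: towards a logic for left-continuous t-norms. {\em Fuzzy Sets and Systems} 124 (2001), 271--288.

\bibitem{FGR} T. Flaminio, L. Godo and U. Rivieccio. Recovery operators in quasi-Nelson logic: the prelinear case. arXiv:2606.31277, 2026.

\bibitem{GS} N. Galatos and G. St.~John. Most simple extensions of $\mathsf{FL_e}$ are undecidable. arXiv:2005.00645, 2020.

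\bibitem{Haj} P. H\'ajek. An observation on (un)decidable theories in fuzzy logic. Abstract, Linz Seminar on Fuzzy Set Theory, 2009.

\bibitem{HNP} R. Hor\v{c}\'{\i}k, C. Noguera and M. Petr\'{\i}k. On $n$-contractive fuzzy logics. {\em Math. Logic Quarterly} 53 (2007), 268--288.

\bibitem{Jankov} V. A. Jankov. On the extension of the intuitionist propositional calculus to the classical calculus, and the minimal calculus to the intuitionist calculus. {\em Math. USSR Izvestiya} 2 (1968), 205--208.

\bibitem{JM} S. Jenei and F. Montagna. A proof of standard completeness for Esteva and Godo's logic MTL. {\em Studia Logica} 70 (2002), 183--192.

\bibitem{KKU} Y. Katoh, T. Kowalski and M. Ueda. Almost minimal varieties related to fuzzy logic. {\em Reports on Mathematical Logic} 41 (2006), 173--194.

\bibitem{Kom} Y. Komori. Super-{\L}ukasiewicz propositional logics. {\em Nagoya Math. J.} 84 (1981), 119--133.

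\bibitem{LMSS} P. Lincoln, J. Mitchell, A. Scedrov and N. Shankar. Decision problems for propositional linear logic. {\em Ann. Pure Appl. Logic} 56 (1992), 239--311.

\bibitem{LP} S. Linial and E. L. Post. Recursive unsolvability of the deducibility, Tarski's completeness, and independence of axioms problems of propositional calculus (abstract). {\em Bull. Amer. Math. Soc.} 55 (1949), 50.

\bibitem{Minsky} M. L. Minsky. {\em Computation: Finite and Infinite Machines}. Prentice-Hall, 1967.

\bibitem{Mun} D. Mundici. Satisfiability in many-valued sentential logic is NP-complete. {\em Theoret. Comput. Sci.} 52 (1987), 145--153.

\bibitem{Spaan} E. Spaan. {\em Complexity of Modal Logics}. PhD thesis, University of Amsterdam, 1993.

\bibitem{Vet} T. Vetterlein. Totally ordered monoids based on triangular norms. {\em Comm. Algebra} 43 (2015), 2643--2679.

\end{thebibliography}

\end{document}
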